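# Hazard ratios from small strata with tied event times and a continuous covariate: Identification and exact minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When event times from a stratified Cox model are recorded in intervals, partial likelihood no longer removes the baseline hazards. We determine how accurately the original hazard ratios can be estimated from $J$ strata of a fixed size $m$, with arbitrary ties and with baselines that may depend on the covariates. The covariates are bounded, one of them has a density bounded above and below and a nonzero coefficient, and each stratum is informative with probability bounded away from zero. The coefficients are then not identified for $m=2$, but are consistently estimable for $m\ge4$. If the covariate differences that double the hazard span the covariate space, three subjects suffice. Under this further condition the minimax rate is $J^{-1/3}$ for $m=3$, $(J\log^2J)^{-1/3}$ for $m=4$, and $J^{-k/(2k+m-1)}$ for $m\ge5$. Here $k+1$ is the largest number of equal subset sums of $m$ positive numbers that are not all equal. We also treat $2\times2$ tables of fixed size whose log hazard ratio is linear in a continuous table covariate.

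## 1 Introduction

Stratification and matching are standard ways to control for family, center or neighborhood in survival studies. If event times are observed exactly, partial likelihood in Cox's (1972) model eliminates a separate baseline hazard for each stratum, even when the strata are pairs (Holt & Prentice 1974). Recorded times are usually grouped. Grouping gives a complementary log-log model with the same regression coefficients (Prentice & Gloeckler 1978), in which conditioning on the number of events does not eliminate the baseline.

One response is to change the parameter. Tan (2019) constructed unbiased estimating functions for odds ratios and probability ratios that remain valid with many sparse tables, and showed that Breslow's (1974) rule for ties estimates the probability ratio. See Prentice & Kalbfleisch (2003) and Tan (2020) for regression versions, and Baer (2026) for efficiency in the odds model. These parameters differ from the hazard ratio and depend on the recording intervals. Other approaches retain the original parameter, but obtain consistency by letting the intervals shrink (Cho et al. 2025) or the strata grow (e.g., Bonhomme et al. 2024). It remains to ask what can be learned about the hazard ratio when the intervals stay coarse and the strata stay small.

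Existing theory for binary responses with stratum effects is not encouraging. Manski's (1987) method recovers coefficients only up to scale, which leaves hazard ratios undetermined; see Frederiksen et al. (2007) for duration data. For pairs with bounded covariates, Chamberlain (2010) showed that identification can fail unless the link is logistic. Davezies et al. (2020) found exact moment conditions for generalized logistic links in larger strata, and asked whether any other link permits point identification. The complementary log-log link is outside their family.

We show that, given one continuous covariate with a nonzero effect, hazard ratios can be estimated under this link, and we find the best possible rates. The basic observation is that a set of subjects survives an interval like one subject whose hazard is the sum of theirs. Two sets can therefore be compared without knowing the baseline.

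First, for $2\times2$ tables with group sizes $N_1,N_2$, such comparisons locate the covariate values at which the hazard ratio crosses a fraction $a/b$ with $a\le N_2$ and $b\le N_1$. Two crossings determine a log-linear model, and the minimax rate is then $J^{-1/3}$ for every fixed table size.

Second, and this is our main result, we consider censored data with subject-level covariates. Many subsets can now have nearly the same total hazard, and a divided difference over them removes the baseline to a high order. When the covariate differences that double the hazard span the covariate space, we obtain upper and lower bounds that match up to constants for every $m\ge3$. The best rate is attained from strata in which one subject has about twice the hazard of each of the others. Table 1 lists the rates.

**Table 1.** Minimax rates with $J$ strata of size $m$, under Conditions 1–3 of Section 3.

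| $m$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 10 |
|---|---|---|---|---|---|---|---|---|
| Rate | not identified | $J^{-1/3}$ | $(J\log^2J)^{-1/3}$ | $J^{-7/18}$ | $J^{-14/33}$ | $J^{-29/64}$ | $J^{-55/117}$ | $J^{-209/427}$ |

Several ingredients have precedents. Our preliminary estimator is of Manski's maximum score type. Hausman & Woutersen (2014) used the monotonicity of survival probabilities in summed hazards, with a frailty independent of the covariates. Honoré & Kyriazidou (2000) localized estimating functions near special covariate configurations. Exact and approximate elimination of stratum effects are studied by Bonhomme (2012) and Dhaene & Weidner (2023). Our lower bounds perturb a mixing distribution, as in Chamberlain (2010), and use Erdős's (1945) approach to the Littlewood–Offord problem. All proofs are in the Supplement.

## 2 Analysis of 2 by 2 tables

Consider $J$ independent tables with fixed group sizes $N_1,N_2\ge1$. In group $z$ of table $j$, there are $n_{z1j}$ events and $n_{z2j}$ survivors, with probabilities $p_{z1j}$ and $p_{z2j}=1-p_{z1j}$. Given the probabilities and the covariate, the two event counts are independent binomial. The hazard ratio model is
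$$
p_{12j}=p_{22j}^{\,\theta_j(\alpha^*)},\qquad \theta_j(\alpha)=\exp(x_j^T\alpha),\qquad x_j=(1,W_j)^T. \tag{1}
$$
The $W_j$ have a common distribution on $(-1,1)$, with density bounded away from $0$ and $\infty$. Each baseline $p_{21j}$ may have any conditional distribution on $[\kappa,1-\kappa]$ given $W_j$, where $0<\kappa\le0.1$ is fixed.

The following terms are used throughout. A value $\alpha$ is *not identified* if there are values $\alpha'\ne\alpha$, arbitrarily close to it, that give the same distribution of the data as $\alpha$ under suitable baselines for each. A sequence $\delta_J$ is the *minimax rate* over a parameter set $\mathcal A$ if some estimator satisfies
$$
\lim_{M\to\infty}\limsup_{J\to\infty}\ \sup P(\|\hat\alpha-\alpha^*\|>M\delta_J)=0, \tag{2}
$$
and, for some $c>0$,
$$
\liminf_{J\to\infty}\ \inf_{\hat\alpha}\ \sup P(\|\hat\alpha-\alpha^*\|\ge c\,\delta_J)\ge 1/4. \tag{3}
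$$
The suprema are over $\alpha^*\in\mathcal A$ and all permitted nuisance parameters, with the covariate distribution fixed.

### 2.1 Point estimation

Let $\mathcal Q$ be the set of fractions $a/b$ in lowest terms with $1\le a\le N_2$ and $1\le b\le N_1$. For $a/b\in\mathcal Q$, define
$$
\hat d_{abj}=\binom{n_{22j}}{a}\Big/\binom{N_2}{a}-\binom{n_{12j}}{b}\Big/\binom{N_1}{b}.
$$
Its mean $p_{22j}^a-p_{12j}^b$ has the sign of $\theta_j(\alpha^*)-a/b$, whatever the baseline. With $\delta_J=J^{-1/3}$, put
$$
Q(\alpha)=\frac1J\sum_{j}\sum_{a/b\in\mathcal Q}\hat d_{abj}\,1\{b\theta_j(\alpha)>a\},
$$
$$
U(\alpha)=\sum_{j}\sum_{a/b\in\mathcal Q}1\{0<b\theta_j(\alpha)-a\le\delta_J\}\,b\theta_j(\alpha)\,\hat d_{abj}\,x_j .
$$
Let $\mathcal A_J$ be a maximal $\delta_J$-separated subset of $\mathcal A$, and fix a small $\eta_0>0$. The estimator has two steps.

1. Let $\tilde\alpha$ maximize $Q$ over $\mathcal A_J$.
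2. Let $\hat\alpha$ minimize $\|U\|$ over the points of $\mathcal A_J$ within distance $\eta_0$ of $\tilde\alpha$.

### 2.2 Identification and minimax rate

Let $I(\alpha)=[e^{\alpha_1-|\alpha_2|},e^{\alpha_1+|\alpha_2|}]$ be the closed range of the hazard ratio.

**Proposition 1.** *Consider model (1) under the assumptions above.*

*(i) If $I(\alpha)$ contains no point of $\mathcal Q$, or contains exactly one and $\alpha_2\ne0$, then $\alpha$ is not identified.*

*(ii) Let $\mathcal A$ be compact with nonempty interior. Suppose that for each $\alpha\in\mathcal A$ the interior of $I(\alpha)$ contains at least two points of $\mathcal Q$. Then the minimax rate is $J^{-1/3}$, and $\hat\alpha$ attains it for every sufficiently small $\eta_0$.*

**Remark 1.** The proof of (i) shows that a common hazard ratio outside $\mathcal Q$ cannot be distinguished from nearby common hazard ratios. Hence no rule for ties, including those of Breslow (1974) and Efron (1977), is consistent throughout the common hazard ratio model with tables of fixed size. Common odds and probability ratios are estimable at rate $J^{-1/2}$ from such tables (Tan 2019).

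## 3 Stratified survival analysis

Now let each of $J$ independent strata contain $m$ subjects, indexed by $[m]=\{1,\dots,m\}$, with covariates $X=(X_1,\dots,X_m)$ and $X_i\in\mathbb R^d$. We suppress the stratum index. Times are recorded on a grid $0=t_0<\dots<t_L$, which may vary with the stratum and with $J$. Censoring occurs at grid points.

Let $u_l\in[0,\infty)$ be the increment of the stratum's baseline cumulative hazard over $(t_{l-1},t_l]$. The increments may be random, may depend on $X$, and need not have the same distribution in different strata. Given $X$, the increments and the history through $t_{l-1}$, the subjects at risk fail in $(t_{l-1},t_l]$ independently, with probabilities
$$
1-\exp\{-u_l\exp(X_i^T\alpha^*)\}. \tag{4}
$$

Let $R_l$ indicate that all $m$ subjects are at risk for interval $l$. At most one interval with $R_l=1$ contains a failure. Let $\mathcal E$ be the set of subjects who fail in that interval, with $\mathcal E=\emptyset$ if there is no such interval. We use the following conditions.

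**Condition 1.** Write $X_i=(Z_i^T,W_i)^T$ with $W_i$ scalar. Let $\nu$ be a probability measure whose support $\mathcal Z\subset\mathbb R^{d-1}$ is compact and lies in no affine hyperplane; $Z_i$ is absent if $d=1$. The distribution of $X$ is common to all strata. It has a density bounded away from $0$ and $\infty$ with respect to the $m$-fold product of $\nu\times\mathrm{Uniform}(-1,1)$. Denote $\mathcal X=\mathcal Z\times(-1,1)$.

**Condition 2.** In each stratum, $P(\emptyset\ne\mathcal E\ne[m]\mid X)\ge\kappa$ for a fixed $\kappa>0$.

**Condition 3.** For each $\alpha\in\mathcal A$, the vectors $x'-x$ with $x,x'\in\mathcal X$ and $(x'-x)^T\alpha=\log2$ span $\mathbb R^d$.

Throughout this section, $\mathcal A$ is compact with nonempty interior, and $\alpha_d\ne0$ for all $\alpha\in\mathcal A$. The positive results hold for every $\kappa$. The negative results hold for every sufficiently small $\kappa$.

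Condition 1 permits discrete covariates, such as treatment, alongside $W$. Condition 2 allows arbitrarily fine grids as well as a single interval. For a binary treatment and one continuous covariate, Condition 3 holds if $2|\alpha_2|>\log2$ and $|\alpha_1|<2|\alpha_2|+\log 2$.

### 3.1 Identification

Define relative hazards $r_i(\alpha)=\exp\{(X_i-X_1)^T\alpha\}$, so that $r_1=1$. For a vector $r$ and $S\subset[m]$, write $r_S=\sum_{i\in S}r_i$. Put $Y_S=1\{S\cap\mathcal E\ne\emptyset\}$ and $v_l=u_l\exp(X_1^T\alpha^*)$. Then $Y_S=\sum_lR_l\,1\{\text{some member of }S\text{ fails in interval }l\}$, and model (4) gives
$$
E(Y_S\mid X)=F\{r_S(\alpha^*)\},\qquad F(s)=\sum_lE\{R_l(1-e^{-v_ls})\mid X\}. \tag{5}
$$
The increasing function $F$ is unknown and depends on $X$ and on the stratum, but it is the same for all $S$. This suggests the criterion
$$
Q(\alpha)=\frac1J\sum_{\text{strata}}(Y_S-Y_T)\,1\{r_S(\alpha)>r_T(\alpha)\}, \tag{6}
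$$
with $(S,T)=(\{3\},\{1,2\})$ for $m=3$ and $(S,T)=(\{3,4\},\{1,2\})$ for $m\ge4$. A comparison of two single subjects is unchanged when $\alpha$ is multiplied by a positive constant. The comparisons in (6) do change, which is why they can recover the scale.

Let $\tilde\alpha$ maximize (6) over $\mathcal A_J$, with $\delta_J$ given in (11) below.

**Proposition 2.** *Assume model (4) and Conditions 1–2.*

*(i) If $m\ge4$, or if $m=3$ and Condition 3 holds, then $\tilde\alpha$ is consistent, uniformly over $\alpha^*\in\mathcal A$, the grids, the baselines and the censoring mechanisms.*

*(ii) If $m=2$, or if $m=3$ and $\sup_{x,x'\in\mathcal X}(x'-x)^T\alpha<\log2$, then $\alpha\in\mathcal A$ is not identified.*

For these designs, part (i) answers the question of Davezies et al. (2020): point identification with bounded covariates extends beyond generalized logistic links.

### 3.2 Point estimation

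To improve on sign comparisons, we use the smoothness of $F$. Let $r^\dagger=(1,\dots,1,2)$, $h=\lceil m/2\rceil$ and $\mathcal S=\{S:r^\dagger_S=h\}$. This family has $k_m+1$ members, where
$$
k_m=\binom{m-1}{h}+\binom{m-1}{h-2}-1 . \tag{7}
$$
For $m=3,\dots,8$, the values of $k_m$ are $1,3,7,14,29,55$. When the sums $r_S$, $S\in\mathcal S$, are distinct, define
$$
D=\min_{S\in\mathcal S}\prod_{T\in\mathcal S,\,T\ne S}|r_S-r_T|,\qquad c_S=\frac{D}{\prod_{T\in\mathcal S,\,T\ne S}(r_S-r_T)} . \tag{8}
$$
These are the weights of a divided difference, scaled so that $\max_S|c_S|=1$. At $r=r(\alpha^*)$, provided that the sums are at least 1, Lemma 1 in the Supplement gives
$$
\Big|E\Big(\sum_{S\in\mathcal S}c_SY_S\Bigm| X\Big)\Big|\le D \tag{9}
$$
for every baseline. We retain the strata in which $D$ is small, by requiring $r(\alpha)$ to lie in a window $\Omega_\delta$.

- For $m=3$, let $\Omega_\delta=\{0<r_3-r_1-r_2\le\delta\}$.
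- For $m=4$, put $\ell_i=r_4-r_{\{1,2,3\}\setminus\{i\}}$, and let $\Omega_\delta=\{0<4\ell_1\le2\ell_2\le\ell_3\le\delta^{1/4},\ \ell_1\ell_2\ell_3\le\delta\}$.
- For $m\ge5$, let $\Omega_\delta=\{3^i\le\delta^{-1/k_m}(r_i-r_i^\dagger)\le3^i+1\text{ for }i=2,\dots,m\}$.

With $c_S$ evaluated at $r(\alpha)$, our estimating function is
$$
U(\alpha)=\sum_{\text{strata}}1\{r(\alpha)\in\Omega_{\delta_J}\}\,H\sum_{S\in\mathcal S}c_SY_S,\qquad H=\sum_{S\in\mathcal S}c_S\frac{\partial r_S(\alpha)}{\partial\alpha}. \tag{10}
$$
Define $\hat\alpha$ by the two steps of Section 2.1, using (6) and (10).

### 3.3 Minimax rates

**Proposition 3.** *Assume model (4) and Conditions 1–2, with $m\ge3$ fixed. Let*
$$
\delta_J=\begin{cases}J^{-1/3},&m=3,\\ (J\log^2J)^{-1/3},&m=4,\\ J^{-k_m/(2k_m+m-1)},&m\ge5.\end{cases} \tag{11}
$$
*(i) If Condition 3 holds, then $\hat\alpha$ satisfies (2) for every sufficiently small $\eta_0$.*

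*(ii) The lower bound (3) holds, whether or not Condition 3 does.*

*Hence $\delta_J$ is the minimax rate under Conditions 1–3.*

No fixed stratum size therefore permits the rate $J^{-1/2}$ uniformly. By Stirling's formula, however, the exponent in (11) falls short of $1/2$ by only $\{1+o(1)\}(\pi/32)^{1/2}m^{3/2}2^{-m}$ as $m\to\infty$.

**Remark 2.** For $m\ge5$, a window of side $\epsilon$ contains of order $J\epsilon^{m-1}$ strata and leaves a bias of order $\epsilon^{k_m}$. Balancing the two errors gives (11). The vector $(1,\dots,1)$ has more equal subset sums than $r^\dagger$. It is unchanged when $\alpha$ is rescaled, however, and the proof of (ii) shows that the resulting loss of information outweighs the gain.

**Remark 3.** Inequality (9) also gives finite-sample confidence sets under model (4) alone. By Hoeffding's inequality given the covariates, with probability at least $1-\varepsilon$, every coordinate $i$ satisfies
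$$
|U_i(\alpha^*)|\le\sum|H_i|D+\Big\{\tfrac12\log(2d/\varepsilon)\sum H_i^2\Big(\sum_{S}|c_S|\Big)^2\Big\}^{1/2},
$$
where the unlabeled sums run over the retained strata. The values of $\alpha$ that satisfy these inequalities form a confidence set. We make no claim about its diameter.

**Remark 4.** The lower bound uses one interval and baselines that depend on the covariates. It does not exclude faster rates for fine grids or for frailty models. The windows were chosen to simplify the proofs and would retain very few strata in samples of ordinary size; we have not studied numerical performance. For $m\ge4$, the exact rate without Condition 3 remains open.

---

# Supplementary Material

## I Auxiliary results

Constants $c,C>0$ may change from line to line. They do not depend on $J$, the grids, the baselines or the censoring. Choose $K>1$ such that $r(\alpha)\in\mathcal R=\{1\}\times[1/K,K]^{m-1}$ for all covariate values and all $\alpha$ in a ball containing, in its interior, the parameter values considered. Volume on $\mathcal R$ is $(m-1)$-dimensional.

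A table is a stratum with $m=N_1+N_2$, one interval, $X_i=x_j$ in group 1 and $X_i=0$ in group 2. We place subject 1 in group 2. Condition 2 then holds with another constant. The statistic $\hat d_{abj}$ is the average of $Y_S-Y_T$ over $b$-subsets $S$ of group 1 and $a$-subsets $T$ of group 2. Lemmas 2 and 3 use only boundedness and (5), so they apply to these averages.

For a function $e$ on a finite set $\mathcal C$ of distinct nodes, write $e[\mathcal C]$ for its divided difference. We use the standard formulas
$$
e[\mathcal C]=\sum_{s\in\mathcal C}\frac{e(s)}{\prod_{s'\in\mathcal C,\,s'\ne s}(s-s')}, \tag{S1}
$$
$$
e[\mathcal C]=\frac{e[\mathcal C\setminus\{\min\mathcal C\}]-e[\mathcal C\setminus\{\max\mathcal C\}]}{\max\mathcal C-\min\mathcal C}\qquad(|\mathcal C|\ge2). \tag{S2}
$$
If $e$ is smooth and $|\mathcal C|=k+1$, then $e[\mathcal C]=e^{(k)}(s)/k!$ for some $s$ in the convex hull of $\mathcal C$.

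**Lemma 1.** *For $k\ge1$ and $s>0$, $|F^{(k)}(s)|/k!\le s^{-k}\max(1,s)$. Under Condition 2, $F'(s)\ge\{\kappa/(m^2K)\}^{Ks}$ for $s\ge1/K$.*

*Proof.* The inequality $y^ke^{-y}/k!\le1-e^{-y}$ gives $|F^{(k)}(s)|/k!\le s^{-k}F(s)$. Since $F$ is increasing and concave, with $F(0)=0$ and $F(1)=E(Y_{\{1\}}\mid X)\le1$, we have $F(s)\le\max(1,s)$.

Define the measure $\mu(B)=\sum_lE\{R_l(1-e^{-v_l})1(v_l\in B)\mid X\}$, which has mass $F(1)\le1$. With everyone at risk and $v_l=v$, the probability that some subject fails and another survives is at most $m^2K(1-e^{-v})e^{-v/K}$. Hence $\kappa\le m^2K\int e^{-v/K}d\mu$. By $v\ge1-e^{-v}$ and Hölder's inequality,
$$
F'(s)\ge\int e^{-vs}d\mu\ge\Big(\int e^{-v/K}d\mu\Big)^{Ks}.\qquad\square
$$

**Lemma 2.** *Let $Q$ be a finite sum of criteria of the form (6), with $S,T$ nonempty, and write $f_\alpha=r_S(\alpha)-r_T(\alpha)$. Suppose that $P(f_\alpha=0)=0$ for each pair $(S,T)$ and each $\alpha\in\mathcal A$. Suppose also that, for any distinct $\alpha,\alpha^*\in\mathcal A$, some pair has $P(f_\alpha f_{\alpha^*}<0)>0$. Then $\tilde\alpha$ is uniformly consistent under Condition 2.*

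*Proof.* Put
$$
\Delta(\alpha,\alpha^*)=\sum_{(S,T)}E\big\{|f_{\alpha^*}|\,1(f_\alpha f_{\alpha^*}<0)\big\}.
$$
By dominated convergence, $\Delta$ is continuous on the compact set $\mathcal A^2$, and it vanishes exactly on the diagonal. By (5) and Lemma 1, $c\Delta\le EQ(\alpha^*)-EQ(\alpha)\le C\Delta$.

The set $\mathcal A_J$ has $O(J^d)$ points, so Hoeffding's inequality gives $\max_{\mathcal A_J}|Q-EQ|\to0$ in probability, uniformly. Comparing $\tilde\alpha$ with a point of $\mathcal A_J$ within $\delta_J$ of $\alpha^*$ shows that $\Delta(\tilde\alpha,\alpha^*)\to0$ in the same sense. Compactness completes the proof. $\square$

**Lemma 3.** *Assume Condition 2. Suppose that each stratum contributes $1_\Omega H\sum_Sc_SY_S$ to $U(\alpha)$, where the event $\Omega$ is determined by $(X,\alpha,\delta)$. On $\Omega$, let $D$, $c_S$ and $H$ be as in (8) and (10), for a family of at least two nonempty sets with distinct sums. Suppose that, uniformly in $\alpha\in\mathcal A$ as $\delta\to0$:*

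*(a) on $\Omega$, $D\le C\delta$ and the sums $r_S(\alpha)$ in the family differ by $o(1)$;*

*(b) $P(\Omega)\le C\pi(\delta)$, and the smallest eigenvalue of $E(1_\Omega HH^T)$ is at least $c\,\pi(\delta)$.*

*If $\delta=\delta_J\to0$, $J\delta_J^2\pi(\delta_J)\ge c$, and $\tilde\alpha$ is uniformly consistent, then (2) holds for every sufficiently small $\eta_0$.*

*Proof.* Write $\xi=\alpha^*-\alpha$ and $\pi=\pi(\delta)$, and let $s_0$ be one of the sums $r_S(\alpha)$ in the family. By Lemma 1 and (a),
$$
F\{r_S(\alpha^*)\}=F\{r_S(\alpha)\}+\{F'(s_0)+o(1)\}\,\xi^T\partial r_S(\alpha)/\partial\alpha+O(\|\xi\|^2).
$$
The sum $\sum_Sc_SF\{r_S(\alpha)\}$ is $D$ times a divided difference of $F$, and so is $O(\delta)$. Therefore
$$
EU(\alpha)=\sum_{\text{strata}}E\{1_\Omega F'(s_0)HH^T\}\,\xi+J\pi\,O\{\delta+o(1)\|\xi\|+\|\xi\|^2\}.
$$
It follows that $\|EU(\alpha)\|\le CJ\pi\delta$ if $\|\xi\|\le\delta$. Since $F'(s_0)\ge c$, it also follows that $\|EU(\alpha)\|\ge c_1J\pi\|\xi\|$ if $M\delta\le\|\xi\|\le2\eta_0$, for small $\eta_0$ and large $M$ and $J$.

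The summands of $U$ are independent and bounded, with second moments at most $C\pi$. Bernstein's inequality and $J\pi\delta^2\ge c$ give
$$
P\{\|U(\alpha)-EU(\alpha)\|>yJ\pi\delta\}\le Ce^{-cy^2},\qquad 0<y\le1/\delta .
$$
Choose $\alpha^0\in\mathcal A_J$ within $\delta$ of $\alpha^*$. Except with probability $Ce^{-cM}$, we have $\|U(\alpha^0)\|\le(C+\sqrt M)J\pi\delta$.

At most $Cn^d$ points of $\mathcal A_J$ have $n\delta\le\|\xi\|<(n+1)\delta$. Take $M$ to be an integer. Except with probability $C\sum_{n\ge M}n^de^{-cn^2}$, every point of $\mathcal A_J$ with $M\delta\le\|\xi\|\le2\eta_0$ then has $\|U(\alpha)\|\ge c_1MJ\pi\delta/2$.

With probability tending to one, the search region in Step 2 contains $\alpha^0$ and lies within $2\eta_0$ of $\alpha^*$. For large $M$, these three events imply $\|\hat\alpha-\alpha^*\|<M\delta$. $\square$

For the lower bounds, fix two values $\alpha,\alpha'$ and define
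$$
L_0(s)=\int_1^2e^{-us}du,\qquad e_S=L_0\{r_S(\alpha')\}-L_0\{r_S(\alpha)\},\qquad S\subset[m].
$$
Call $X$ *matched* if $e_S$ is a function of the node $r_S(\alpha)$, and all divided differences of this function are at most $c_0$ in absolute value. The constant $c_0$ is supplied by the next lemma.

**Lemma 4.** *(i) There is $c_0=c_0(m,K)>0$ with the following property. There are baselines for $\alpha$ and $\alpha'$, with one interval, no earlier censoring and $v_1\in[1,2]$, such that the Kullback–Leibler divergence between the two laws of the data is at most*
$$
CJ\,E\Big[\max_Se_S^2\;1\{X\text{ is not matched}\}\Big]. \tag{S3}
$$
*(ii) Suppose that the nodes split into groups, with nodes in different groups at least $c$ apart. Suppose that on each group $e$ agrees with a function whose derivatives of orders $0,\dots,2^m$ are bounded by $\eta$ on the convex hull of the group. Then all divided differences of $e$ are at most $C\eta$ in absolute value.*

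*Proof.* (i) Let $0=s_0,s_1,\dots,s_n$ be the distinct nodes. Let $\phi_l(u)$ be the divided difference of $s\mapsto e^{-us}$ at $s_0,\dots,s_l$. These functions extend continuously to all $(s_0,\dots,s_n)\in[0,mK]^{n+1}$, including coincident nodes. They are always linearly independent on $[1,2]$, because $\phi_l$ is entire in $u$ with a zero of order exactly $l$ at $u=0$. By compactness, their Gram matrix in $L^2[1,2]$ has a uniformly bounded inverse.

Let $g$ be the element of their span with $\int_1^2\phi_lg\,du=e[s_0,\dots,s_l]$ for all $l$. It depends measurably on $X$. If $X$ is matched and $c_0$ is small, then $|g|\le1$ on $[1,2]$. Divided differences determine function values, so $\int_1^2e^{-ur_S(\alpha)}g(u)\,du=e_S$ for all $S$. In particular $\int_1^2g\,du=e_\emptyset=0$.

Under $\alpha'$, let $v_1$ be uniform on $[1,2]$. Under $\alpha$, give it density $1+g$ if $X$ is matched, and the uniform density otherwise. If $X$ is matched, the probability that all members of $S$ survive is $L_0\{r_S(\alpha')\}$ under both laws. By inclusion–exclusion, the two conditional laws coincide. Otherwise the probabilities of the $2^m$ outcomes are bounded below and differ by at most $2^m\max_S|e_S|$. Bounding the divergence by the $\chi^2$ distance and adding over strata gives (S3).

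(ii) For nodes within one group, use the mean value formula. For a set of nodes meeting two groups, the denominator of (S2) is at least $c$. Induction on the number of nodes gives the result. $\square$

The baselines in Lemma 4 satisfy Condition 2 for small $\kappa$. For tables they satisfy $p_{21j}\in[0.1,0.9]$. If (S3) is at most $1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. Every estimator then errs by at least $\|\alpha'-\alpha\|/2$ with probability at least $1/4$ under one of the two laws.

Write $B_n=\binom n{\lfloor n/2\rfloor}$. An antichain is a family in which no set contains another. We use the theorem of Erdős (1945) that a union of $t$ antichains of subsets of an $n$-set has size at most the sum of the $t$ largest coefficients $\binom nl$. The case $t=1$ is Sperner's theorem.

**Lemma 5.** *Let $m\ge3$, let $r\in(0,\infty)^m$, and let $\mathcal C$ be a family of subsets of $[m]$ with a common sum $r_S$. Let $\rho$ be the dimension of the affine span of their indicator vectors.*

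*(i) $|\mathcal C|\le\min(2^\rho,B_m)$.*

*(ii) If the $r_i$ are not all equal, then $|\mathcal C|\le k_m+1$.*

*(iii) If $\rho\le m-2$, then $|\mathcal C|\le2B_{m-2}$.*

*(iv) Let $m\ge5$ and $\lambda=(m-1)/k_m$. Then $\lambda(B_m-2)\le m+1$. Moreover, $\lambda(|\mathcal C|-1)<\rho$ whenever $1\le\rho\le m-2$.*

*Proof.* (i) An affine space of dimension $\rho$ projects injectively onto some $\rho$ coordinates. Also, $\mathcal C$ is an antichain.

(ii) Suppose $r_1\ne r_2$. The four subsets of $\{1,2\}$ have distinct sums, so the sets $S\setminus\{1,2\}$, $S\in\mathcal C$, are distinct. Their sums take at most four values, so they form a union of four antichains. Hence $|\mathcal C|\le\sum_{l=h-3}^h\binom{m-2}l$, which equals $k_m+1$ by Pascal's rule.

(iii) The vectors $y$ for which $y_S$ is constant on $\mathcal C$ form a space of dimension $m-\rho\ge2$ that contains $r$. Take such a $y$ not proportional to $r$, and subtract $\min_i(y_i/r_i)\,r$. The result is nonnegative, with support $G$ of size $s\in[1,m-1]$. The intersections $S\cap G$ form an antichain. Given $S\cap G$, so do the sets $S\setminus G$. Thus $|\mathcal C|\le B_sB_{m-s}$.

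Now $B_s=2^sb_{\lceil s/2\rceil}$, where $b_n=4^{-n}\binom{2n}n$. The ratios $b_{n+1}/b_n=(2n+1)/(2n+2)$ are increasing and less than one. Therefore $b_nb_{n'}\le b_1b_{n+n'-1}$ for $n,n'\ge1$, and
$$
B_sB_{m-s}\le2^mb_1b_{\lceil m/2\rceil-1}=2B_{m-2}.
$$

(iv) By (7), the ratio $(k_m+1)/B_m$ is $m/(m+2)$ for even $m$ and $(m-1)/m$ for odd $m$. In both cases it is at least $m/(m+2)$. Hence
$$
(m+1)k_m\ge(m-1)B_m-(m+1)\ge(m-1)(B_m-2).
$$

For the second claim, put $A=2B_{m-2}$. By (i) and (iii), it suffices to show that
$$
\max_{1\le\rho\le m-2}\frac{\min(2^\rho,A)-1}{\rho}<\frac{k_m}{m-1}.
$$
For $m=5,6,7$, the left sides are $5/3,\ 11/4,\ 19/5$, and the right sides are $7/4,\ 14/5,\ 29/6$.

Let $m\ge8$. Since $(2^\rho-1)/\rho$ is increasing, the left side is at most $(A-1)/\log_2A$. We have $\log_2A>(m+2)/2$, because $A=40,70$ for $m=8,9$, and $A$ at least doubles when $m$ increases by two. Finally, $B_m\ge4B_{m-2}(m-1)/m$ gives $(k_m+1)/A\ge2(m-1)/(m+2)\ge1$. Thus $k_m/(A-1)\ge2(m-1)/(m+2)$, which proves the inequality. $\square$

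## II Proofs

**Proof of Proposition 1.**

We first find the tables that are matched. Write $\theta=\theta_j(\alpha)\notin\mathcal Q$ and $\theta'=\theta_j(\alpha')$. The nodes $i\theta+l$, for $0\le i\le N_1$ and $0\le l\le N_2$, are distinct. Let $q$ be the point of $\mathcal Q$ nearest to $\theta$. Put $\zeta=(\theta'-\theta)/(\theta-q)$, and suppose $|\zeta|\le1$.

If $|\theta-q|\le1/(4N_1^2)$, group the nodes by the value $s_0=iq+l$. Different groups are at least $1/(2N_1)$ apart. Within a group,
$$
e(s)=L_0\{s_0+(1+\zeta)(s-s_0)\}-L_0(s),
$$
whose derivatives of each fixed order are $O(|\zeta|)$. If $|\theta-q|>1/(4N_1^2)$, all nodes are at least $c$ apart and $|e|\le C|\theta'-\theta|\le C|\zeta|$. By Lemma 4(ii), the table is matched whenever
$$
|\theta'-\theta|\le c\,\mathrm{dist}(\theta,\mathcal Q). \tag{S4}
$$

(i) If $I(\alpha)$ misses $\mathcal Q$, then (S4) always holds for $\alpha'$ near $\alpha$. If $I(\alpha)\cap\mathcal Q=\{q\}$ and $\alpha_2\ne0$, then $\theta\ne q$ almost surely. Choose $\alpha'\ne\alpha$ so that $\theta'=q(\theta/q)^{1+\delta}$. Then $|\theta'-\theta|\le C\delta|\theta-q|\le C\delta\,\mathrm{dist}(\theta,\mathcal Q)$, so (S4) holds for small $\delta$. In both cases (S3) is zero.

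(ii) For the lower bound, take an interior point $\alpha$ of $\mathcal A$ and $\|\alpha'-\alpha\|=\delta$. Since $\alpha_2\ne0$, the variable $\theta$ has a bounded density, and (S4) fails with probability at most $C\delta$. Thus (S3) is at most $CJ\delta^3$. Taking $\delta=cJ^{-1/3}$ gives (3).

For the upper bound, consider two values of $W$ in $(-1,1)$ at which $\theta_j(\alpha^*)$ crosses distinct points of $\mathcal Q$. If $\alpha\ne\alpha^*$, then $\theta_j(\alpha)\ne\theta_j(\alpha^*)$ at one of them. On an adjacent interval of $W$, the two hazard ratios lie on opposite sides of the corresponding fraction. Lemma 2 therefore applies.

In Lemma 3, let $\Omega$ be the union of the windows $\{0<b\theta_j(\alpha)-a\le\delta\}$, which are disjoint for small $\delta$. On each window $c_S=\pm1$, $D\le\delta$ and $H=b\theta_j(\alpha)x_j$. Also $P(\Omega)\le C\delta$. Two of the windows have probability at least $c\delta$ and shrink to distinct values of $W$, at which the vectors $(1,W)^T$ are linearly independent. These bounds are locally uniform in $\alpha$, and hence uniform by compactness. Lemma 3 applies with $\pi(\delta)=\delta$. $\square$

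**Proof of Proposition 2.**

(i) We verify the hypotheses of Lemma 2. The function $f_\alpha$ is strictly monotone in $W_3$, so $P(f_\alpha=0)=0$.

Suppose that $P(f_\alpha f_{\alpha^*}<0)=0$. Then every zero of $f_{\alpha^*}$ in $\mathcal X^m$ is a zero of $f_\alpha$. Otherwise a small change of $W_3$ would give opposite signs, which would persist on a set of positive probability. We show that $\alpha=\alpha^*$.

For $m=3$, take $X_1=X_2=x$ and $X_3=x'$. Then $(x'-x)^T\alpha^*=\log2$ implies $(x'-x)^T\alpha=\log2$, and Condition 3 gives $\alpha=\alpha^*$.

For $m\ge4$, first take $Z_1=\dots=Z_4$, $W_1=-W_2=y$ and $W_3=W_4$. The unique zero of $f_\alpha$ has $W_3=\alpha_d^{-1}\log\cosh(\alpha_dy)=\alpha_dy^2/2+O(y^4)$. Letting $y\to0$ gives $\alpha_d=\alpha_d^*$.

Next take $Z_1=Z_3=z$, $Z_2=Z_4=z'$ and $W_3=W_4=0$. Write $\alpha_Z$ for the first $d-1$ coordinates of $\alpha$. The equation $f_\alpha=0$ becomes
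$$
e^{(z-z')^T\alpha_Z}(e^{\alpha_dW_1}-1)=1-e^{\alpha_dW_2}.
$$
For $\alpha^*$ it has a solution with $W_1\ne0$ and $W_2$ both small. Hence $(z-z')^T(\alpha_Z-\alpha_Z^*)=0$ for all $z,z'\in\mathcal Z$, and $\alpha_Z=\alpha_Z^*$.

(ii) Take $\alpha'=(1+\delta)\alpha$, so that $r_i(\alpha')=r_i^{1+\delta}$ with $r=r(\alpha)$. The nodes $r_S$ are almost surely distinct. Group them by $|S|$. Under either hypothesis, different groups are at least $c$ apart.

On the singletons, $e(s)=L_0(s^{1+\delta})-L_0(s)$. On the pairs, when $m=3$,
$$
e(s)=L_0\{r_{[3]}(\alpha')-(r_{[3]}-s)^{1+\delta}\}-L_0(s).
$$
Both functions have derivatives of size $O(\delta)$ on the relevant intervals. Each remaining group is a single node, at which $e=O(\delta)$. By Lemma 4(ii), almost every $X$ is matched for small $\delta$, and (S3) is zero. $\square$

**Proof of Proposition 3.**

Define $\pi(\delta)=\delta$ for $m=3$, $\pi(\delta)=\delta\log^2(1/\delta)$ for $m=4$, and $\pi(\delta)=\delta^{\lambda}$ for $m\ge5$, where $\lambda=(m-1)/k_m$. Then $J\delta_J^2\pi(\delta_J)$ is bounded away from $0$ and $\infty$.

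Given $(Z_1,\dots,Z_m,W_1)$, the map $(W_2,\dots,W_m)\mapsto(r_2,\dots,r_m)$ is one-to-one. Its Jacobian is bounded above and below in absolute value, uniformly in $\alpha\in\mathcal A$. In particular, $r(\alpha)$ has a uniformly bounded density on $\mathcal R$.

We also use the following bound. For linearly independent linear forms $\ell_1,\dots,\ell_n$ on $\mathbb R^m$, with $n\ge1$, and for all $t>0$,
$$
\mathrm{vol}\{r\in\mathcal R:|\ell_1(r)\cdots\ell_n(r)|\le t\}\le Ct\{1+\log_+(1/t)\}^{n-1}. \tag{S5}
$$
To see this, multiply the points of the set by all scalars in $[1,2]$. This gives a subset of $\mathbb R^m$ of comparable volume, contained in a fixed ball, on which the product is at most $2^nt$. Now use the forms as coordinates and integrate.

*Upper bound, Step 1: the windows.* We show that, for small $\delta$:

- Condition (a) of Lemma 3 holds, and $|\sum_{S\ni m}c_S|\ge c$ on $\Omega_\delta$.
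- The volume of $\Omega_\delta\cap\mathcal R$ is at most $C\pi(\delta)$.
- For each fixed neighborhood $O$ of $r^\dagger$, the volume of $\Omega_\delta\cap O$ is at least $c_O\,\pi(\delta)$.

For $m=3$, these statements are immediate, since $D=r_3-r_1-r_2$ and $c_S=\pm1$.

For $m=4$, $(\ell_1,\ell_2,\ell_3)$ are affine coordinates on $\{r_1=1\}$ with origin $r^\dagger$. The four sums are $r_4$ and $r_4-\ell_i$. On $\Omega_\delta$ we have $|\ell_i-\ell_{i'}|\ge\max(\ell_i,\ell_{i'})/2$ for $i\ne i'$. Thus $\ell_1\ell_2\ell_3/4\le D\le\ell_1\ell_2\ell_3\le\delta$, and $c_{\{4\}}\ge1/4$. The upper volume bound follows from (S5). The window shrinks to $r^\dagger$ and, for small $\delta$, contains the set
$$
\delta^{0.30}\le\ell_3\le\delta^{0.25},\qquad\delta^{0.34}\le\ell_2\le\delta^{0.31},\qquad0<\ell_1\le\delta/(\ell_2\ell_3).
$$
The volume of this set is a constant multiple of $\delta\log^2(1/\delta)$.

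For $m\ge5$, the window is a cube of volume $\delta^\lambda$ that shrinks to $r^\dagger$. Write $r=r^\dagger+\delta^{1/k_m}z$, with $z_1=0$. Two distinct members of $\mathcal S$ differ in some element $i\ge2$. If $i$ is the largest such element, the member containing $i$ has the larger value of $z_S$, by at least $3^i-\sum_{l=2}^{i-1}(3^l+1)\ge1$. So the sums are distinct, $D\le C\delta$, and the $c_S$ are continuous functions of $z$ alone.

Moreover, the sets containing $m$ have larger sums than all the others. Consider the polynomial of degree at most $k_m$ that equals $1$ at the former sums and $0$ at the latter. It is not constant, and by Rolle's theorem its derivative has at least $k_m-1$ zeros. Its degree is therefore exactly $k_m$. Its leading coefficient is $D^{-1}\sum_{S\ni m}c_S$, by (S1). Hence $\sum_{S\ni m}c_S$ is nonzero, and it is bounded away from zero because $z$ ranges over a compact cube.

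*Upper bound, Step 2: nonsingularity.* Step 1 gives $P(\Omega)\le C\pi(\delta)$ for $\Omega=\{r(\alpha)\in\Omega_\delta\}$. On $\Omega$,
$$
H=\sum_i\gamma_i(X_i-X_1),\qquad\gamma_i=r_i\sum_{S\ni i}c_S,\qquad|\gamma_i|\le C,\qquad|\gamma_m|\ge c .
$$
Fix $\alpha^0\in\mathcal A$ and $x,x'\in\mathcal X$ with $(x'-x)^T\alpha^0=\log2$. At the target configuration $(x,\dots,x,x')$ we have $r(\alpha^0)=r^\dagger$. Let $G$ be the event that each $X_i$ is within $\eta$ of its target. On $G\cap\Omega$, we have $\|H-\gamma_m(x'-x)\|\le C\eta$.

With positive probability, $(Z_1,\dots,Z_m,W_1)$ lies in any given neighborhood of its target. Choose this neighborhood, a neighborhood of $\alpha^0$, and a neighborhood $O$ of $r^\dagger$, all sufficiently small. Then every $r\in O$ is produced by values $W_2,\dots,W_m\in(-1,1)$ for which $G$ holds. The lower bound on the density and Step 1 give $P(G\cap\Omega)\ge c_\eta\pi(\delta)$ for all $\alpha$ near $\alpha^0$.

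By Condition 3, there are $d$ such pairs with linearly independent differences. For every unit vector $y$, one of them has $|y^T(x'-x)|\ge c$. Fixing a small $\eta$ gives $E\{1_\Omega(y^TH)^2\}\ge c\,\pi(\delta)$ for $\alpha$ near $\alpha^0$. By compactness, this holds on all of $\mathcal A$. Lemma 3 and Proposition 2(i) now prove part (i).

*Lower bound, Step 1: reduction to a volume bound.* Fix an interior point $\alpha$ of $\mathcal A$, and let $\alpha'=(1+\delta)\alpha$. Write $r=r(\alpha)$, $\mathbf 1=(1,\dots,1)$ and $\epsilon=\|r-\mathbf1\|$. The $2^m$ nodes $r_S$ are almost surely distinct. Since $|r_i^{1+\delta}-r_i|\le C\delta|r_i-1|$,
$$
\max_S|e_S|\le C\delta\epsilon . \tag{S6}
$$
Whether $X$ is matched depends only on $r$. Let $\mathcal U\subset\mathcal R$ be the unmatched set. We shall prove that, for small $\delta$,
$$
\int_{\mathcal U}\epsilon^2\,dr\le C\pi(\delta). \tag{S7}
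$$
Then (S3) is at most $CJ\delta^2\pi(\delta)$. This is at most $1/2$ for large $J$ if $\delta$ is a small multiple of $\delta_J$, which gives (3).

*Lower bound, Step 2: proof of (S7) for $m\ge5$.* By (S1) and (S6), every $r\in\mathcal U$ with distinct nodes satisfies, for some $S$,
$$
\prod_{T\subset[m],\,T\ne S}|r_S-r_T|\le C\delta\epsilon . \tag{S8}
$$
Here we have inserted the factors missing from the denominator in (S1), which are bounded above. By compactness, it suffices to fix $S$ and integrate $\epsilon^2$ over the set (S8) within a small ball about a point $r^0\in\mathcal R$.

Write $r=r^0+y$, with $y\in\{0\}\times\mathbb R^{m-1}$. Within the ball, the product in (S8) is comparable to
$$
\Pi(y)=\prod_{T\ne S:\ r^0_T=r^0_S}|y_S-y_T| .
$$
The forms in $\Pi$ vanish at $r^0$, which is outside $\{y_1=0\}$. Restricting them to $\{y_1=0\}$ therefore preserves their rank. By Lemma 5(iv), any $n$ of them with rank $\rho\in[1,m-2]$ satisfy $\lambda n<\rho$.

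We claim that the absolute value of the product of such a subfamily, raised to the power $-\lambda$, is locally integrable. This is the usual integrability criterion for hyperplane arrangements (cf. Mustață 2006), and it follows by induction on $\rho$. Regard the function as defined on $\mathbb R^\rho$. The forms that vanish at a nonzero point have rank less than $\rho$, so the function is integrable on an annulus. It is homogeneous of degree $-\lambda n>-\rho$, so it is also integrable near the origin.

The forms of $\Pi$ that vanish at any given nonzero $y$ have rank at most $m-2$. By the claim and homogeneity,
$$
\int_{\|\omega\|=1}\Pi(\omega)^{-\lambda}\,d\omega<\infty . \tag{S9}
$$
Now write $y=\sigma\omega$ with $0<\sigma\le1$, so that $dr=\sigma^{m-2}d\sigma\,d\omega$.

Suppose $r^0\ne\mathbf1$. By Lemma 5(ii), $\Pi$ has at most $k_m$ factors. Then (S8) implies $\sigma^{k_m}\le C\delta/\Pi(\omega)$, that is, $\sigma^{m-1}\le\{C\delta/\Pi(\omega)\}^\lambda$. The radial integral of $\epsilon^2\sigma^{m-2}$ is thus at most $C\delta^\lambda\Pi(\omega)^{-\lambda}$.

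Suppose $r^0=\mathbf1$. Then $\epsilon=\sigma$, and $\Pi$ has at most $B_m-1$ factors. So (S8) implies $\sigma^{B_m-2}\le C\delta/\Pi(\omega)$. By Lemma 5(iv),
$$
\sigma^{m+1}\le\sigma^{\lambda(B_m-2)}\le\{C\delta/\Pi(\omega)\}^\lambda .
$$
The radial integral of $\epsilon^2\sigma^{m-2}=\sigma^m$ is again at most $C\delta^\lambda\Pi(\omega)^{-\lambda}$. In both cases (S9) gives (S7).

*Lower bound, Step 3: proof of (S7) for $m=3,4$.* For a family $\mathcal C$ of sets, write $e[\mathcal C]$ for the divided difference at their sums. Call $\max_{\mathcal C}r_S-\min_{\mathcal C}r_S$ the width of $\mathcal C$.

If $|\mathcal C|>B_m$, the width is at least $c$ on $\mathcal R$, by Lemma 5(i) and compactness. If $|\mathcal C|>k_m+1$, the width can vanish only at $\mathbf1$, by Lemma 5(ii). When it does vanish there, it is positively homogeneous of degree one in $r-\mathbf1$. In either case it is at least $c\epsilon$. Since $B_m-k_m-1\le2$, repeated use of (S2) gives
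$$
\max_{\mathcal C}|e[\mathcal C]|\le C\epsilon^{-2}\max_{|\mathcal C|\le k_m+1}|e[\mathcal C]| . \tag{S10}
$$

We claim that, for $|\mathcal C|\le k_m+1$,
$$
|e[\mathcal C]|\le C\delta\epsilon\sum\frac1{|\ell_1(r)\cdots\ell_n(r)|}, \tag{S11}
$$
where the sum is over a fixed finite list of products of $n$ linearly independent forms, with $1\le n\le k_m$. For a single set, use (S6) and the form $r_1=1$. If the indicator vectors of $\mathcal C$ are affinely independent, use (S1) and (S6). Any three vertices of a cube are affinely independent. The only remaining case is therefore $m=4$ with four coplanar vertices.

Their plane projects bijectively onto two coordinates. Each coordinate is then a binary-valued affine function of two binary variables, and so depends on at most one of them. Hence the vertices form a parallelogram whose sides $f,f'\in\{0,\pm1\}^4$ have disjoint supports. With $\ell=f^Tr$ and $\ell'=f'^Tr$, each denominator in (S1) has absolute value $|\ell\ell'(\ell\pm\ell')|$. If the nonzero entries of $f$, or of $f'$, all have one sign, the corresponding form is bounded away from zero, and (S11) follows.

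Otherwise, after relabeling, $\ell=r_1-r_2$, $\ell'=r_3-r_4$, and each $S\in\mathcal C$ has one element from each pair. As a function of its two relative hazards, $e_S$ has gradient $O(\delta)$. The four values $e_S$ thus differ by at most $C\delta(|\ell|+|\ell'|)$. Subtracting a constant does not change $e[\mathcal C]$, so
$$
|e[\mathcal C]|\le C\delta\sum_\pm\Big\{\frac1{|\ell(\ell\pm\ell')|}+\frac1{|\ell'(\ell\pm\ell')|}\Big\}.
$$
The form $\ell''=r_1-r_3$ is independent of $\ell$ and $\ell'$, and $|\ell''|\le2\epsilon$. Multiplying the last bound by $2\epsilon/|\ell''|\ge1$ proves (S11).

By (S10) and (S11), almost every $r\in\mathcal U$ satisfies $|\ell_1(r)\cdots\ell_n(r)|\le C\delta/\epsilon$ for one of the listed products. Apply (S5) on each shell $2^{-i-1}<\epsilon\le2^{-i}$, where $i\ge-C$. This gives
$$
\int_{\mathcal U}\epsilon^2\,dr\le C\sum_{i\ge-C}4^{-i}\,2^i\delta\,\log^{k_m-1}(1/\delta)\le C\delta\log^{k_m-1}(1/\delta).
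$$
Since $k_3=1$ and $k_4=3$, this is (S7), and the proof is complete. $\square$
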